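# A SHORT PROOF OF THE BRÉZIN–HIKAMI–ZEE CORRELATION FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=H_0+\varphi$, where $H_0$ is a deterministic Hermitian matrix with a limiting eigenvalue distribution, and $\varphi$ has weight $\exp[-N\,{\rm Tr}\,V(\varphi)]$ for an even polynomial $V$ with $V''>0$. We give a short derivation of the connected two-point Green's function at large $N$. The determinant of a factorization due to Haagerup expands $\log\det(z-H)$ in asymptotically uncorrelated terms, whose covariances add up to a logarithm. The Gaussian formula of Brézin, Hikami and Zee and their first-order quartic formula follow. For all these $H_0$ and $V$, the smoothed correlation has the universal short distance behavior wherever the density of levels is positive.

## 1. Introduction

Let $H_0$ and $\varphi$ be Hermitian $N\times N$ matrices, the first fixed and the second random, and put $H=H_0+\varphi$. We write ${\rm tr}=N^{-1}{\rm Tr}$ and $\langle X;Y\rangle=\langle XY\rangle-\langle X\rangle\langle Y\rangle$. For non-real $z,w$ the Green's functions are

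$$G_N(z)=\Big\langle {\rm tr}\frac1{z-H}\Big\rangle,\qquad G_{2c}(z,w)=\Big\langle {\rm tr}\frac1{z-H}\,;\,{\rm tr}\frac1{w-H}\Big\rangle. \tag{1.1}$$

The smoothed correlation of levels is defined by taking $C=\lim_{N\to\infty}N^2G_{2c}$ first and approaching the real axis afterwards:

$$N^2\rho_{2c}(\lambda,\mu)=-\frac1{4\pi^2}\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,C(\lambda+i\epsilon0,\ \mu+i\epsilon'0). \tag{1.2}$$

Two assumptions are in force throughout.

* The eigenvalue distribution of $H_0$ converges weakly to a probability measure $\nu$. No bound on $\|H_0\|$ is required.
* The law of $\varphi$ is $P(\varphi)=Z^{-1}\exp[-N\,{\rm Tr}\,V(\varphi)]$, where $V$ is an even real polynomial with $V''\ge c>0$. This includes $V=x^2/2+gx^4$ for every $g\ge0$.

Let $G_0(u)=\int d\nu(x)/(u-x)$. Let $m$ be the same transform of the limiting eigenvalue distribution $\sigma$ of $\varphi$, whose support is an interval $[-2a,2a]$. For non-real $z$ there is a unique pair $u(z),v(z)$ in the open half-plane of $z$ such that

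$$G_0(u)=m(v)=\frac1{u+v-z} \tag{1.3}$$

(Appendix A). Call the common value $G(z)$. Thus $u=z-\Sigma$, with $\Sigma$ the self-energy. Define also $s(z)$ by $v=1/s+a^2s$ and $|s|<1/a$.

**Theorem.** *Under the two assumptions, $G_N\to G$ and $N^2G_{2c}\to C$ locally uniformly off the real axis, where*

$$C(z,w)=\partial_z\partial_w\log\left[\frac{u(z)-u(w)}{z-w}\cdot\frac{s(z)-s(w)}{G(z)-G(w)}\right]. \tag{1.4}$$

*For $V=x^2/2+gx^4$ and $g\downarrow0$ this gives*

$$C(z,w)=-\partial_z\partial_w\log\left[\frac{z-w}{u(z)-u(w)}\,\big(1+4g\,G(z)G(w)\big)\right]+O(g^2), \tag{1.5}$$

*which is exact at $g=0$, with $u=z-G$. For any of the allowed $V$, suppose that the density of levels is positive at $\lambda_0$, in the sense that $\limsup_{\eta\downarrow0}|{\rm Im}\,G(\lambda_0+i\eta)|>0$. Then (1.2) exists for $\lambda\ne\mu$ near $\lambda_0$, and*

$$N^2\rho_{2c}(\lambda,\mu)=-\frac1{2\pi^2(\lambda-\mu)^2}+O(1). \tag{1.6}$$

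Brézin, Hikami and Zee$^{1)}$, building on a Gaussian calculation$^{2)}$, obtained (1.5) by summing planar diagrams. They deduced (1.6) to first order in $g$ and conjectured it to all orders. The case $H_0=0$ had been solved before$^{3)}$, and was made rigorous by Johansson$^{4)}$.

The all-orders covariance is not new in substance. One route proves second order freeness by Weingarten calculus$^{5)}$ and then derives a second order $R$-transform, by counting annular non-crossing permutations$^{6)}$ or by Fock space methods$^{7)}$. Another solves coupled Ward identities for the resolvent of $H$, with deterministic$^{8)}$ or random$^{9)}$ spectra of the summands. That route requires traces of two resolvents of $H$ separated by other matrices; see also ref. [10].

The present proof needs none of these calculations. Haagerup$^{11)}$ derived the addition law for one-point functions from a factorization of $z-H$ in which $H_0$ and $\varphi$ meet only in a factor $1-AB$, with $A$ and $B$ centered resolvents. We take its determinant. The traces ${\rm Tr}(AB)^k$ turn out to be asymptotically uncorrelated, so the covariance of $\log\det(1-AB)$ is a single series, that of a logarithm. To our knowledge this use of the factorization is new. The other steps adapt familiar arguments, which are credited and proved where they occur.

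Section 2 states the two results that we quote, the Poincaré inequality and the density of states of $\varphi$, and treats $H_0=0$. Sections 3 and 4 give the one-point and two-point functions for general $H_0$. Section 5 specializes to the Gaussian and quartic weights, and Section 6 deals with short distances.

## 2. The random potential alone

For a complex function $Y(\varphi)$, define $\nabla Y$ by $dY={\rm Tr}(\nabla Y\,d\varphi)$, and let ${\rm Var}\,Y=\langle|Y-\langle Y\rangle|^2\rangle$. Since $V''\ge c$, the Brascamp–Lieb form of the Poincaré inequality$^{12)}$ gives, for smooth $Y$ with bounded gradient,

$${\rm Var}\,Y\le c^{-1}\big\langle{\rm tr}\,(\nabla Y)^*\nabla Y\big\rangle. \tag{2.1}$$

The mean eigenvalue distribution of $\varphi$ converges weakly to a measure $\sigma$ with a density on $[-2a,2a]$, and$^{4),13)}$

$$2m(z)=V'(z)-M(z)y(z),\qquad y(z)=\sqrt{z^2-4a^2}\sim z. \tag{2.2}$$

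Here $M$ is the polynomial

$$M(z)=\frac1\pi\int_0^\pi\frac{V'(z)-V'(2a\cos\theta)}{z-2a\cos\theta}\,d\theta,$$

so $M\ge c$ on the real axis. For the quartic weight, $12ga^4+a^2=1$ and $M=1+8ga^2+4gz^2$.

We draw some consequences of (2.1). Since $\nabla\,{\rm Tr}(z-H)^{-1}=(z-H)^{-2}$, for every $H_0$

$$|N^2G_{2c}(z,w)|\le c^{-1}|{\rm Im}\,z|^{-2}\,|{\rm Im}\,w|^{-2}. \tag{2.3}$$

These analytic functions therefore form a normal family.

Call $f(H_0)$ or $f(\varphi)$ a *letter* if $f$ is a fixed polynomial in functions $1/(\zeta-x)$ with $\zeta$ non-real. A *word* is a product of letters. The trace of a word $W$ has a gradient bounded in norm, uniformly in $N$ and $\varphi$, so ${\rm Var}\,{\rm Tr}\,W=O(1)$. In particular, $\langle{\rm tr}\,W\rangle\to0$ implies ${\rm tr}\,W\to0$ in $L^2$. Moreover,

$$\langle{\rm tr}\,W_1\rangle,\ \langle{\rm tr}\,W_2\rangle\to0\quad\Longrightarrow\quad{\rm Var}\big(N^{-1}\,{\rm Tr}\,W_1\,{\rm Tr}\,W_2\big)\to0, \tag{2.4}$$

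because the gradient of this product has norm $O(|{\rm tr}\,W_1|+|{\rm tr}\,W_2|)$.

We now compute the covariance at $H_0=0$ from the usual loop equation$^{3),4)}$. Put $r(z)=(z-\varphi)^{-1}$ and $t(z)={\rm Tr}\,r(z)$. The integral of

$$\sum_{ij}\frac{\partial}{\partial\varphi_{ij}}\Big[r(z)_{ij}\,\big(t(w)-\langle t(w)\rangle\big)\,P(\varphi)\Big]$$

vanishes, which says that

$$\big\langle{\rm Tr}\,V'(\varphi)r(z)-N^{-1}t(z)^2\,;\,t(w)\big\rangle=\big\langle{\rm tr}\,r(z)r(w)^2\big\rangle.$$

By (2.4) with $W_1=W_2=r(z)-m(z)$, we may replace $N^{-1}t(z)^2$ by $2m(z)t(z)$ with error $o(1)$. Also, ${\rm Tr}\,V'(\varphi)r(z)$ differs from $V'(z)t(z)$ by a polynomial in $z$ of bounded degree. Pointwise limits of such polynomials are polynomials. Hence any subsequential limit $C_0$ of $\langle t(z);t(w)\rangle$ satisfies, for fixed $w$,

$$M(z)y(z)\,C_0(z,w)=\frac{m(z)-m(w)}{(z-w)^2}-\frac{m'(w)}{z-w}+\text{a polynomial in }z.$$

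Substituting (2.2) for $m(z)$, we see that

$$\Phi(z)=y(z)\left[C_0(z,w)+\frac1{2(z-w)^2}\right]$$

is rational, with finite poles only at $w$ or at zeros of $M$. Those zeros are non-real, and $C_0$ is analytic off the real axis, so $w$ is the only finite pole. By (2.3), $\Phi$ vanishes at infinity. It therefore equals its principal part, $[y(w)+y'(w)(z-w)]/[2(z-w)^2]$. The whole sequence thus converges, to

$$C_0(z,w)=\frac1{2(z-w)^2}\left[\frac{zw-4a^2}{y(z)y(w)}-1\right]=-\partial_z\partial_w\log\big[1-a^2S(z)S(w)\big], \tag{2.5}$$

where $S=(z-y)/(2a^2)$. For the last equality use $z=1/S+a^2S$, $y=1/S-a^2S$ and $S'=-S/y$. Both sides become

$$\frac{a^2S(z)S(w)}{y(z)y(w)\,[1-a^2S(z)S(w)]^2}.$$

Note that $s(z)=S(v(z))$.

## 3. One-point Green's function in the presence of $H_0$

A letter $f(H_0)$ is *centered* if $\int f\,d\nu=0$, and a letter $f(\varphi)$ if $\int f\,d\sigma=0$. A word is *alternating* if it is a non-empty product of centered letters taken in turn from $H_0$ and from $\varphi$.

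We use one equation of motion, the Schwinger–Dyson equation of the unitary group$^{14)}$. Since $P$ is unitarily invariant, the first variation of any average under $\delta\varphi=[X,\varphi]$ is zero. This holds for anti-Hermitian $X$, hence by linearity for all $X$. Under this variation $\delta f(\varphi)=[X,f(\varphi)]$ and $\delta Y={\rm Tr}\,X[\varphi,\nabla Y]$.

Let $W$ be an alternating word that begins with a letter of $H_0$ and ends with a letter of $\varphi$. Let $Y$ be a constant, or a constant plus the trace of a word. Vary $\langle W_{ij}Y\rangle$ with $X=E_{ij}$, the matrix unit, and sum over $i,j$. Since $\sum_{ij}(W_1E_{ij}W_2)_{ij}={\rm Tr}\,W_1\,{\rm Tr}\,W_2$, we obtain

$$\Big\langle\Big({\rm Tr}\,W+\frac1N\sum_{W=W_1W_2}(-1)^{|W_1|}\,{\rm Tr}\,W_1\,{\rm Tr}\,W_2\Big)Y\Big\rangle=\big\langle{\rm tr}\,W[\varphi,\nabla Y]\big\rangle. \tag{3.1}$$

The sum is over cuts of $W$ into two non-empty words, and $|W_1|$ is the number of letters. The first term comes from inserting $X$ after the last letter.

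A first consequence is Voiculescu's asymptotic freeness$^{15)}$:

$${\rm tr}\,W\to0\ \text{ in }L^2\quad\text{for every alternating word }W. \tag{3.2}$$

It suffices to treat the mean, and we use induction on the length. For one letter this is the definition of centering. For even length, rotate the word so that it begins with $H_0$, and take $Y=1$ in (3.1). For odd length at least three, bring the last letter to the front, and write its product with the first as a constant plus a centered letter. This leaves two shorter alternating words.

Now define

$$A_z(x)=\frac1{G(z)\,(u(z)-x)}-1,\qquad B_z(x)=\frac1{G(z)\,(v(z)-x)}-1.$$

By (1.3), the letters $A=A_z(H_0)$ and $B=B_z(\varphi)$ are centered. Haagerup's factorization$^{11)}$ is

$$z-H=G\,(u-H_0)\,(1-AB)\,(v-\varphi). \tag{3.3}$$

To check it, insert $1-AB=(1+A)+(1+B)-(1+A)(1+B)$. The right side becomes $(v-\varphi)+(u-H_0)-1/G$, which is $z-H$ by (1.3).

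Assume for the moment that $\sup_N\|H_0\|<\infty$; Appendix B removes this restriction. Let $\Omega$ be the union of the unit discs centered at $\pm iT$. For large $T$ we have on $\Omega$

$$|{\rm Im}\,v|\ge T-1,\qquad u=z+O(1/T),\qquad 1/G=1/G_0(u)=u+O(1),$$

the first two by Appendix A. Hence $\|A\|=O(1/T)$ and $\|B\|\le3$, for every $N$ and every $\varphi$. Fix $T$ so that $\|A\|\,\|B\|\le1/2$ on $\Omega$. Then

$$L(z)=-\log\det(1-AB)=\sum_{k\ge1}\frac1k\,{\rm Tr}(AB)^k \tag{3.4}$$

converges there. The logarithmic derivative of the determinant of (3.3) is the exact identity

$${\rm Tr}\frac1{z-H}=N\frac{G'}G+u'\,{\rm Tr}\frac1{u-H_0}+v'\,t(v)-L'(z). \tag{3.5}$$

By (3.2), $\langle L\rangle/N$ tends to zero boundedly on $\Omega$, so its derivative also tends to zero. Therefore

$$G_N\to G'/G+(u'+v')G=G,$$

where the equality follows by differentiating $u+v=z+1/G$. Since $|G_N|\le|{\rm Im}\,z|^{-1}$, Vitali's theorem extends the convergence to all non-real $z$.

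## 4. Two-point Green's function in the presence of $H_0$

Only the last two terms of (3.5) are random, and we now compute their covariances. Let $z,w\in\Omega$, write $\tilde A=A_w(H_0)$ and $\tilde B=B_w(\varphi)$, and put

$$\alpha(z,w)=\int A_zA_w\,d\nu,\qquad\beta(z,w)=\int B_zB_w\,d\sigma.$$

Apply (3.1) with $W=(AB)^k$ and with $Y-\langle Y\rangle$ in place of $Y$, where $Y$ is the trace of a word. By (3.2) and (2.4), the sum over cuts has variance $o(1)$, while ${\rm Var}\,Y=O(1)$. The Cauchy–Schwarz inequality leaves

$$\big\langle{\rm Tr}(AB)^k;Y\big\rangle=\big\langle{\rm tr}\,(AB)^k[\varphi,\nabla Y]\big\rangle+o(1). \tag{4.1}$$

For $Y=t(v(w))$ the commutator is zero, so this covariance tends to zero.

For $Y={\rm Tr}(\tilde A\tilde B)^l$, the rule $\delta\tilde B=[X,\tilde B]$ gives

$$[\varphi,\nabla Y]=l\,(\tilde B\tilde A)^l-l\,(\tilde A\tilde B)^l.$$

The second term produces an alternating word in (4.1) and drops out. The first produces ${\rm tr}(AB\cdots AB\,\tilde B\tilde A\cdots\tilde B\tilde A)$. Write the middle product $B\tilde B$ as $\beta$ plus a centered letter. The centered letter gives an alternating word, so only $\beta$ survives. The product $A\tilde A$ is now in the middle, and is replaced by $\alpha$ for the same reason. Continuing, we arrive at ${\rm tr}\,1$ if $k=l$, and at an alternating word otherwise. Thus

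$$\big\langle{\rm Tr}(AB)^k;{\rm Tr}(\tilde A\tilde B)^l\big\rangle\to k\,\delta_{kl}\,(\alpha\beta)^k. \tag{4.2}$$

This is the only instance that we need of the covariance rule of second order freeness$^{5)}$.

The $k$-th term of (3.4) has gradient $G^{-1}r(v)(AB)^{k-1}A\,r(v)$. By (2.1), its standard deviation is $O(2^{-k})$, uniformly in $N$ and on $\Omega$. We may therefore sum the limits term by term:

$$\langle L(z);t(v(w))\rangle\to0,\qquad\langle L(z);L(w)\rangle\to\sum_{k\ge1}\frac{(\alpha\beta)^k}k=-\log(1-\alpha\beta).$$

These covariances are analytic and uniformly bounded, so their derivatives converge too. With (3.5) and (2.5) we conclude that, on $\Omega\times\Omega$,

$$N^2G_{2c}(z,w)\to-\partial_z\partial_w\log\Big[\big(1-a^2s(z)s(w)\big)\,(1-\alpha\beta)\Big]. \tag{4.3}$$

It remains to extend this formula and to rewrite it. Put $F=1/G$ and $\Delta f=f(z)-f(w)$. Partial fractions and the relation $\Delta u+\Delta v=\Delta z+\Delta F$ give

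$$\alpha=\frac{\Delta F}{\Delta u}-1,\qquad\beta=\frac{\Delta F}{\Delta v}-1,\qquad1-\alpha\beta=\frac{\Delta z\,\Delta F}{\Delta u\,\Delta v}. \tag{4.4}$$

At $w=\bar z$ the first two formulas yield

$$\int|A_z|^2d\nu\,\int|B_z|^2d\sigma=\Big(1-\frac{{\rm Im}\,z}{{\rm Im}\,u}\Big)\Big(1-\frac{{\rm Im}\,z}{{\rm Im}\,v}\Big)<1. \tag{4.5}$$

By Cauchy–Schwarz, $|\alpha\beta|<1$ for all non-real $z,w$. Since also $|s|<1/a$, the right side of (4.3) is analytic on that whole domain. The set $\Omega\times\Omega$ meets each of its four components. By (2.3) and Vitali's theorem, (4.3) therefore holds locally uniformly throughout.

Finally,

$$\Delta v=-\frac{1-a^2s(z)s(w)}{s(z)s(w)}\,\Delta s,\qquad\Delta F=-\frac{\Delta G}{G(z)G(w)},$$

so the bracket in (4.3) equals

$$\frac{\Delta z}{\Delta u}\cdot\frac{\Delta G}{\Delta s}\cdot\frac{s(z)}{G(z)}\cdot\frac{s(w)}{G(w)}.$$

The last two factors do not contribute to $\partial_z\partial_w\log$. This proves (1.4), and shows that the bracket in (1.4) extends to an analytic function without zeros.

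## 5. The Gaussian and quartic distributions

For $V=x^2/2$ we have $a=1$ and $m=S$, so $s=G$ and $v=1/G+G$. Then (1.3) gives $u=z-G$, which is Pastur's equation$^{16)}$ $G=G_0(z-G)$. Formula (1.4) becomes

$$C=\partial_z\partial_w\log\frac{u(z)-u(w)}{z-w}=-\partial_z\partial_w\log\left[1-\int\frac{d\nu(x)}{(u(z)-x)(u(w)-x)}\right], \tag{5.1}$$

because the integral equals $-\Delta G/\Delta u$. These are Eqs. (5.6) and (5.4) of ref. [1].

For $V=x^2/2+gx^4$, substituting $v=1/s+a^2s$ in (2.2) gives $G=s+4ga^6s^3$. Hence, for every $g\ge0$,

$$C=-\partial_z\partial_w\log\left[\frac{z-w}{u(z)-u(w)}\Big(1+4ga^6\big[s(z)^2+s(z)s(w)+s(w)^2\big]\Big)\right]. \tag{5.2}$$

As $g\downarrow0$ we have $a=1+O(g)$. Since $|s|<1/a$, also $s=G+O(g)$, uniformly in $z$ and $\nu$. The logarithm of the last factor in (5.2) is therefore

$$4g\,G(z)^2+4g\,G(w)^2+\log\big[1+4g\,G(z)G(w)\big]+O(g^2).$$

The mixed derivative removes the first two terms. By Cauchy's estimates the remainder stays $O(g^2)$, locally uniformly off the real axis. This proves (1.5), which is Eq. (6.9) of ref. [1].

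## 6. Discussion

The short distance law comes from the factor $\Delta z$ in (4.4). To prove (1.6) we must check that nothing else in (4.3) is singular near $\lambda_0$. Regularity of this kind is known for free convolutions$^{17)}$, and here it can be verified directly.

Suppose first that $\nu$ is not a point mass. By (2.2), $m$ is bounded, and it vanishes at infinity. We can thus choose $z_n\to\lambda_0$ from above so that $G=m(v)$ has a non-real limit $G_*$, while $v$ and $u=z+F-v$ have finite limits $v_*$ and $u_*$. Then

$${\rm Im}\,u_*+{\rm Im}\,v_*={\rm Im}(1/G_*)>0.$$

The functions $h_0,h$ of Appendix A have strictly positive imaginary part. By (A.1), if one of $u_*,v_*$ lies in the open upper half-plane, so does the other. Hence both do.

The Jacobian of the system (A.1) at this point is

$$J=1-h_0'(u_*)h'(v_*)=1-\int A_*^2\,d\nu\int B_*^2\,d\sigma,$$

where $A_*,B_*$ are the limits of $A_{z_n},B_{z_n}$. The Möbius map $B_*$ sends the real axis injectively into a circle, and $\sigma$ has a density. So the values of $B_*$ cannot lie $\sigma$-almost everywhere on one line, and $|\int B_*^2\,d\sigma|<\int|B_*|^2d\sigma$. The left side of (4.5) tends to $1$, and it follows that $J\ne0$.

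The implicit function theorem now gives an analytic solution of (A.1) near $\lambda_0$, with values in the upper half-plane. By uniqueness it continues $u,v$ from above. The continuation from below is obtained by conjugation. For these continuations:

* The factor $1-a^2s(z)s(w)$ does not vanish, since $v$ is non-real.
* If $z,w$ come from the same side, $1-\alpha\beta$ equals $J$ or $\bar J$ at $z=w=\lambda_0$. So $C$ is analytic there.
* If they come from opposite sides, $\Delta u$, $\Delta v$ and $\Delta F$ have non-zero imaginary parts. By (4.4), $C+1/(z-w)^2$ is analytic there.

Inserting this in (1.2) gives (1.6).

If $\nu$ is a point mass, translate it to the origin. Then $v=z$, $\alpha=0$ and $|\lambda_0|<2a$, and (2.5) gives

$$N^2\rho_{2c}=-\frac1{2\pi^2(\lambda-\mu)^2}\left[1+\frac{4a^2(\lambda-\mu)^2}{(4a^2-\lambda^2)(4a^2-\mu^2)}\right]^{1/2}.$$

This again implies (1.6), and the theorem is proved.

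We add two remarks.

(1) For Gaussian $\varphi$ alone, integration by parts already gives a short proof. The gain here is in the non-Gaussian case. Sections 3 and 4 use the potential only through unitary invariance and the results of Section 2. The two factors in (4.3) come separately from the eigenvalues and the eigenvectors of $\varphi$, and no equation for a two-point quantity of $H$ has to be solved.

(2) The theorem covers the quartic weight for all $g\ge0$, the whole range in which it is normalizable. We make no claim about non-convex $V$, which is included in the broader conjecture of ref. [1]. As in that paper, (1.6) concerns the smoothed correlation and not the oscillations on the scale $1/N$.

## Appendix A: The self-energy

The functions $u,v$ are the subordination functions of Voiculescu and Biane. We construct them by the fixed point method of Belinschi and Bercovici$^{18)}$.

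Let ${\rm Im}\,z>0$, and put $h_0(u)=1/G_0(u)-u$ and $h(v)=1/m(v)-v$. Then (1.3) is equivalent to

$$v=z+h_0(u),\qquad u=z+h(v). \tag{A.1}$$

On the upper half-plane, Cauchy–Schwarz gives $|G_0(u)|^2\le-{\rm Im}\,G_0(u)/{\rm Im}\,u$. This says that ${\rm Im}\,h_0\ge0$, strictly unless $\nu$ is a point mass. Likewise ${\rm Im}\,h>0$. Since $\sigma$ is even and compactly supported, $h(v)=O(1/v)$ at infinity, so $h$ is bounded on ${\rm Im}\,v\ge{\rm Im}\,z$.

The map $u\mapsto z+h(z+h_0(u))$ therefore sends the upper half-plane into a compact subset of it, which does not depend on $\nu$. By the Schwarz lemma it is a strict contraction in the hyperbolic metric, and has a unique fixed point. This solves (A.1), with ${\rm Im}\,u,\ {\rm Im}\,v\ge{\rm Im}\,z$.

The iterates are analytic and locally bounded in $z$, so $u,v$ are analytic. If $\nu_n\to\nu$ weakly, every limit point of the corresponding fixed points is a fixed point for $\nu$. Hence $u,v$ depend continuously on $\nu$, locally uniformly in $z$ by Vitali's theorem. The lower half-plane is reached by conjugation.

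## Appendix B: Unbounded $H_0$

Move every eigenvalue of $H_0$ outside $[-K,K]$ to the nearer endpoint. This is a perturbation of some rank $n$, with $\limsup n/N\le\nu(|x|\ge K)$. Let $R$ and $R_K$ be the resolvents of $H$ at $z$ before and after the change, and let $\eta=|{\rm Im}\,z|$. Then $R-R_K$ has rank at most $n$, and $R^2-R_K^2$ has rank at most $2n$. Hence, using (2.1) for the second bound,

$$|{\rm tr}(R-R_K)|\le\frac{2n}{N\eta},\qquad{\rm Var}\,{\rm Tr}(R-R_K)\le\frac{8n}{cN\eta^4}.$$

The variances of ${\rm Tr}\,R$ and ${\rm Tr}\,R_K$ are at most $1/(c\eta^4)$. So the changes in $G_N$ and $N^2G_{2c}$ vanish, locally uniformly, when $N\to\infty$ and then $K\to\infty$. The truncated measures converge weakly to $\nu$. By Appendix A, $G$ and the right side of (4.3) are continuous in $\nu$. The limits of Sections 3 and 4 therefore hold without a bound on $\|H_0\|$.
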